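# Exact Randomized Minimax Error and an Unbounded Deterministic Gap for Hierarchical Variational Inequalities with Powers of an Asymptotically Nonexpansive Mapping, under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a hierarchical variational inequality over $\mathrm{Fix}(T)\cap K$ in an infinite-dimensional separable Hilbert space. Here $T$ is asymptotically nonexpansive, and $K$ consists of the solutions of a pseudomonotone variational inequality that are fixed by a strict pseudocontraction. Each evaluation of a power $T^m$ counts as one call, and the other data are free. Assume linear regularity of the intersection with constant $\kappa$ and a prescribed, arbitrarily weak error bound for $T$. We prove that the normalized minimax root-mean-square error of randomized methods with $N$ calls is exactly $\kappa/\sqrt{N+\kappa^2}$. It depends neither on the error bound nor on the asymptotic constants of $T$. In contrast, for a suitable error bound the deterministic minimax error is at least any given null sequence in $(0,1)$. Under further error-bound and parameter assumptions, an inertial-like subgradient extragradient method of Ceng, Petruşel, Wen and Yao attains the order $N^{-1/2}$ once its exponents are randomized.

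**Keywords:** hierarchical variational inequality; asymptotically nonexpansive mapping; subgradient extragradient method; oracle complexity; randomization

**MSC:** 47H09; 47H10; 47J25; 68Q17

## 1. Introduction

Let $H$ be a real separable Hilbert space, $C\subset H$ a nonempty closed convex set, and $P_C$ the metric projection onto $C$. For a Lipschitzian pseudomonotone mapping $A:H\to H$, write $\mathrm{VI}(C,A)$ for the set of $z\in C$ with $\langle Az,x-z\rangle\ge0$ for all $x\in C$. Let $S:H\to H$ be a $\zeta$-strict pseudocontraction. Let $T:H\to H$ be asymptotically nonexpansive [1], so that $T^n$ is $(1+\theta_n)$-Lipschitzian with $0\le\theta_n\to0$. Put
$$F=\mathrm{Fix}(T),\qquad K=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A),\qquad \Omega=F\cap K,$$
and assume $\Omega\neq\emptyset$. These sets are closed and convex. Given a $\delta$-contraction $f:H\to C$, the hierarchical variational inequality (HVI) asks for the unique $x^*\in\Omega$ with
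$$\langle f(x^*)-x^*,p-x^*\rangle\le0,\quad\forall p\in\Omega.\tag{1}$$

Anchored iterations go back to Halpern [2], and Schu [3] ran them with the power $T^n$ at step $n$. In 2019, Ceng, Petruşel, Wen and Yao [4] combined this device with the subgradient extragradient method. We recall their first scheme, with constant weights.

**Algorithm 1** (see [4, Algorithm 3]).

*Initialization:* Choose $x_0,x_1\in H$, $\gamma>0$, $l,\mu\in(0,1)$, and $b_1,b_2,b_3>0$ with sum $1$ and $(b_2+b_3)\zeta\le b_2$.

*Step 1.* Set $\tilde x_n=T^nx_n$, $w_n=\tilde x_n+\sigma_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\tau_nAw_n)$. Here $\tau_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

*Step 2.* With $C_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}$, set $u_n=P_{C_n}(w_n-\tau_nAy_n)$ and $z_n=(1-\alpha_n)u_n+\alpha_nf(x_n)$.

*Step 3.* Set $x_{n+1}=b_1\tilde x_n+b_2u_n+b_3Sz_n$.

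Under several hypotheses, including $T^nx_n-T^{n+1}x_n\to0$, they characterized strong convergence to $x^*$, without a rate. Since each iteration uses one power of $T$, we ask how close to $x^*$ any method can get with $N$ evaluations of powers of its own choice.

The closest quantitative results known to us count evaluations of $T$ itself. For nonexpansive $T$, Lieder [5] and Park and Ryu [6] determined the optimal deterministic bound on the residual $\|x-Tx\|$, and Jang and Ryu [7] showed that derivatives give no acceleration. A small residual does not locate $x^*$. For that purpose, Barros, Guigues, Behling and Santos [8] proved the error estimate $O(n^{-s/(4-2s)})$ for Halpern iterations of projection-type operators under a Hölder error bound of exponent $s\in(0,1]$. This rate deteriorates with the error bound. Moreover, lower bounds for single evaluations need not apply to methods that use powers.

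We answer the question for infinite-dimensional $H$ under hypotheses (H1)–(H3) of Section 3: an arbitrary prescribed error bound for $T$, linear regularity of $F\cap K$ with constant $\kappa$, and a normalization. The randomized minimax error equals $\kappa/\sqrt{N+\kappa^2}$ (Theorems 1 and 2). The lower bound persists with any fixed number of parallel calls in each of $N$ rounds. It holds for mappings with $T^2=T$, for which the hypothesis $T^nx_n-T^{n+1}x_n\to0$ is trivial. Deterministic methods, even with adaptive and arbitrarily large exponents, have no rate valid for all error bounds (Theorem 3). Finally, under additional assumptions, Algorithm 1 with random exponents has the order $n^{-1/2}$ (Theorem 4).

Several ingredients are borrowed. The upper bounds sample the ergodic means of Baillon [9] and of Shimizu and Takahashi [10]. The lower bounds use resisting oracles [11] and random rotations [12]. The estimate of a sparse vector by its coordinate sum is familiar from Frank–Wolfe lower bounds [13].

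## 2. Preliminaries

Recall that $A$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. The mapping $S$ is a $\zeta$-strict pseudocontraction, $\zeta\in[0,1)$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\zeta\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in H.$$
We write $N_D(x)$ for the normal cone of a closed convex set $D$ at $x$. By the rearrangement inequality, sorting the coordinates of a vector in decreasing order is nonexpansive.

A *method with $N$ calls* knows $C,A,S,f$ and all constants. It successively submits $N$ pairs $(x,m)\in H\times\{1,2,\dots\}$, receives $T^mx$ for each, and returns some $\hat x\in H$. Its choices are Borel functions of the earlier answers and, if it is randomized, of a random seed. They need not lie in the span of the answers. A method with *$N$ rounds of width $B$* submits $B$ pairs at a time.

The first lemma is essentially due to [9,10]. We prove the uniform form that we need.

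**Lemma 1.** *There are numbers $\varepsilon_M\to0$, depending only on $\{\theta_n\}$, such that for $x\in H$ and $p\in F$ the mean $\bar x=\frac1M\sum_{m=M+1}^{2M}T^mx$ satisfies $\|\bar x-T\bar x\|\le\varepsilon_M\|x-p\|$.*

**Proof.** The points $T^jx$ and $T^j\bar x$, $j\ge0$, form a set of diameter at most $D=2(1+\sup_n\theta_n)^2\|x-p\|$. For $k\ge1$,
$$\|T^k\bar x-\bar x\|^2=\frac1M\sum_m\|T^k\bar x-T^mx\|^2-\frac1M\sum_m\|\bar x-T^mx\|^2.$$
Replacing $m$ by $m+k$ changes the first average by at most $kD^2/M$. Hence
$$\|T^k\bar x-\bar x\|^2\le\big(\theta_k(2+\theta_k)+k/M\big)D^2.$$
Now use $\|T\bar x-\bar x\|\le(1+\theta_1)\|\bar x-T^k\bar x\|+\|T^{k+1}\bar x-\bar x\|$ with $k=\lfloor\sqrt M\rfloor$. □

**Lemma 2.** *Suppose $\mathrm{dist}(z,\Omega)\le\kappa\,\mathrm{dist}(z,F)$ for all $z\in K$, and put $g=f(x^*)-x^*$. Then $g=g_F+g_K$ with $g_F\in N_F(x^*)$, $g_K\in N_K(x^*)$ and $\|g_F\|\le\kappa\|g\|$.*

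**Proof.** For $z\in K$, (1) gives $\langle g,z-x^*\rangle\le\|g\|\,\mathrm{dist}(z,\Omega)\le\kappa\|g\|\,\mathrm{dist}(z,F)$. So $x^*$ minimizes the continuous convex function $\kappa\|g\|\,\mathrm{dist}(\cdot,F)-\langle g,\cdot\rangle$ on $K$. The subdifferential of $\mathrm{dist}(\cdot,F)$ at $x^*$ is the intersection of $N_F(x^*)$ with the closed unit ball. The sum rule [14, Chapter 16] finishes the proof. □

**Lemma 3** ([4, Lemmas 4 and 6 and Equation (6)], [15]). *In Algorithm 1, whatever the value of $w_n$:*

(i) *$G=(b_2I+b_3S)/(1-b_1)$ is nonexpansive, and $\tau_n\ge\min\{\gamma,\mu l/L\}$, where $L>0$ is a Lipschitz constant of $A$;*

(ii) *$\|u_n-p\|^2\le\|w_n-p\|^2-(1-\mu)(\|w_n-y_n\|^2+\|u_n-y_n\|^2)$ for $p\in\Omega$;*

(iii) *$\|w_n-P_C(w_n-Aw_n)\|\le\max\{1,1/\tau_n\}\|w_n-y_n\|$.*

## 3. Main Results

Fix $\{\theta_n\}$, $\delta\in[0,1)$, $\kappa\ge1$ and a *modulus* $\omega$. By this we mean a nondecreasing function on $[0,\infty)$ with $\omega(t)\ge t$ and $\omega(0+)=0$. Let $\mathcal P$ be the class of problems (1) with these constants that satisfy:

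- (H1) $\mathrm{dist}(x,F)\le\omega(\|x-Tx\|)$ whenever $\|x-x^*\|\le2$;
- (H2) $\mathrm{dist}(z,\Omega)\le\kappa\,\mathrm{dist}(z,F)$ for all $z\in K$;
- (H3) $\|f(x^*)-x^*\|\le1-\delta$.

If $T$ is compact, then (H1) holds for some modulus. Condition (H3) only fixes the scale, and it implies that the fixed point of $f$ lies within distance $1$ of $x^*$. Define
$$\mathcal E_N^{\rm ran}=\inf\ \sup_{\mathcal P}\ \big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2},$$
where the infimum is over randomized methods with $N$ calls. Define $\mathcal E_N^{\rm det}$ in the same way for deterministic methods.

**Algorithm 2** (viscosity method with random powers).

*Initialization:* Let $x_0$ be the fixed point of $f$. Put $s_n=n+\kappa^2$ and $\alpha_n=1/(1+(1-\delta)s_n)$, and choose integers $M_n\ge1$.

*Step 1.* Draw $m_n$ uniformly from $\{M_n+1,\dots,2M_n\}$, independently of the past, and set $\tilde x_n=T^{m_n}x_n$.

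*Step 2.* Solve $x_{n+1}=P_K(\alpha_nf(x_{n+1})+(1-\alpha_n)\tilde x_n)$.

Step 2 is a contraction equation that does not involve $T$. It is explicit when $f$ is constant.

**Theorem 1.** *For each $\epsilon\in(0,1]$ there are integers $M_n$, depending only on $\epsilon,\kappa,\omega$ and $\{\theta_n\}$, such that on every problem in $\mathcal P$ Algorithm 2 satisfies*
$$\big(\mathbb E\|x_n-x^*\|^2\big)^{1/2}\le\frac{(1+\epsilon)\kappa}{\sqrt{n+\kappa^2}},\quad\forall n\ge0.$$

**Proof.** Put $\vartheta_n=\sup_{m>M_n}\theta_m$, and take $M_n$ so large that
$$\prod_{n\ge0}(1+\vartheta_n)^2\le1+\epsilon,\qquad 2s_n\,\omega(2\varepsilon_{M_n})\le\epsilon\kappa.\tag{2}$$

*Step 1: a one-step estimate.* If $v\in N_K(x^*)$, then $x^*=P_K(x^*+\alpha_nv)$. Since $P_K$ is nonexpansive,
$$(1-\alpha_n\delta)\|x_{n+1}-x^*\|\le\|(1-\alpha_n)(\tilde x_n-x^*)+\alpha_n(g-v)\|.$$
Division by $\alpha_n(1-\delta)$ gives
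$$s_{n+1}\|x_{n+1}-x^*\|\le\Big\|s_n(\tilde x_n-x^*)+\frac{g-v}{1-\delta}\Big\|.\tag{3}$$
With $v=0$, (H3) yields $\|x_{n+1}-x^*\|\le\max\{1,(1+\vartheta_n)\|x_n-x^*\|\}$. By (2), the points $x_n$ and $\tilde x_n$ always lie within distance $2$ of $x^*$.

*Step 2: expectations.* The conditional expectation of $\tilde x_n$ given the past is the mean $\bar x_n$ of Lemma 1. So (H1) gives
$$\mathbb E[\langle g_F,\tilde x_n-x^*\rangle\mid\text{past}]\le\|g_F\|\,\mathrm{dist}(\bar x_n,F)\le\|g_F\|\,\omega(\varepsilon_{M_n}\|x_n-x^*\|).\tag{4}$$
Square (3) with $v=g_K$, and recall that $\|g_F\|\le\kappa(1-\delta)$. For $a_n=s_n^2\,\mathbb E\|x_n-x^*\|^2$, (2) and (4) give
$$a_{n+1}\le(1+\vartheta_n)^2a_n+(1+\epsilon)\kappa^2.$$
Since $a_0\le\kappa^4$, we conclude that $a_n\le(1+\epsilon)^2\kappa^2s_n$. □

From now on $H$ is infinite-dimensional. The matching lower bound uses a mapping that inserts one number into a sorted list.

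Fix integers $d>N\ge1$ and reals $a\in(0,1)$, $\lambda\ge0$. Put $c=\sqrt{1-a^2}$ and $k=\sqrt{a^2+\lambda^2}$. Identify a subspace $W\subset H$ with $\mathbb R\times\mathbb R\times\mathbb R^d$, and write $x=(\nu,t,\xi)+x^\perp$ with $x^\perp\perp W$. Let $\hat\xi$ list, in decreasing order, the $d$ largest of the numbers
$$a\nu+c\|x^\perp\|,\ \xi_1,\dots,\xi_d.$$
Define
$$\Gamma=\Big\{(0,t,\xi):\xi\ge0,\ \lambda t+\sum_i\xi_i=1\Big\},\qquad T_0x=P_\Gamma(0,t,\hat\xi).$$
The term $c\|x^\perp\|$ will erase the small coordinates that a random query has in hidden directions. We also need
$$F_0=\{x\in\Gamma:\xi_1\ge\dots\ge\xi_d\},\qquad K_0=\{x\in H:at\le\lambda\nu\},\qquad\Omega_0=F_0\cap K_0,$$
$$X_j=\Big\{(\nu,t,\xi)\in W:a\nu+\lambda t+\sum_i\xi_i=1,\ \xi_i=0\text{ for }i>j\Big\},$$
and the points $u=(a,\lambda,0)/k^2$ and $z^*=(0,0,\mathbf 1/d)$, where $\mathbf 1=(1,\dots,1)$.

**Lemma 4.**

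(i) *$T_0$ is a nonexpansive retraction of $H$ onto $F_0$.*

(ii) *$P_{\Omega_0}u=z^*$, and $\mathrm{dist}(z,\Omega_0)\le\frac ka\big(1+\frac{\lambda}{\sqrt d}\big)\mathrm{dist}(z,F_0)$ for $z\in K_0$.*

(iii) *For all sufficiently small $\eta>0$ the following holds. If $0\le j<N$, $y\in X_j$ and $\|P_Ww\|\le\eta\|w\|$, then $T_0(y+w)\in X_{j+1}$.*

**Proof.** (i) The function $(\nu,x^\perp)\mapsto a\nu+c\|x^\perp\|$ is $1$-Lipschitzian. Sorting, deleting the last coordinate and projecting are nonexpansive, so $T_0$ is nonexpansive. The optimality conditions for $P_\Gamma$ give
$$T_0x=\big(0,\ t-\lambda h,\ ((\hat\xi_i-h)_+)_i\big),\tag{5}$$
where $h$ is the unique solution of
$$\psi(h):=\lambda(t-\lambda h)+\sum_i(\hat\xi_i-h)_+=1.$$
Thus $T_0x\in F_0$. If $x\in F_0$, the inserted number is $0$, so $\hat\xi=\xi$ and $T_0x=x$.

(ii) We have $\Omega_0=\{x\in F_0:t\le0\}$. For $x\in\Omega_0$,
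$$\langle u-z^*,x-z^*\rangle=\lambda t(k^{-2}+d^{-1})\le0,$$
which proves the first assertion.

Let $z=(\nu,t',\xi')+z^\perp\in K_0$ and $y=(0,t,\xi)=P_{F_0}z$. If $t\le0$, then $y\in\Omega_0$ and we are done. Otherwise put $s=\min\{t',0\}$. Then $0\le t'-s\le\lambda|\nu|/a$, and therefore
$$\|z-(0,s,\xi)\|\le\frac ka\|z-y\|,\qquad 0\le t-s\le|t-t'|+\frac{\lambda|\nu|}a\le\frac ka\|z-y\|.$$
The point $(0,s,\xi+\lambda(t-s)\mathbf 1/d)$ lies in $\Omega_0$, at distance $\lambda(t-s)/\sqrt d$ from $(0,s,\xi)$. The inequality follows.

(iii) Let $x=y+w$ and $h_0=\eta\|w\|$. Each coordinate of $P_Wx$ differs from that of $y$ by at most $h_0$, and $\|x^\perp\|\ge(1-\eta)\|w\|$. In particular $\xi_i\le h_0$ for $i>j$, so $\hat\xi_i\le h_0$ for $i>j+1$. Also
$$\sum_{i\le j+1}\hat\xi_i\ge a\nu+c\|x^\perp\|+\sum_{i\le j}\xi_i.$$
Hence
$$\psi(h_0)\ge1+\big[c(1-\eta)-(\lambda^2+\lambda+2j+2)\eta\big]\|w\|\ge1$$
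for small $\eta$. As $\psi$ is nonincreasing, $h\ge h_0$. Now (5) shows that $T_0x\in X_{j+1}$. □

**Theorem 2.** *Let $H$ be infinite-dimensional, $N,B\ge1$ and $\epsilon\in(0,1)$. For every randomized method with $N$ rounds of width $B$, there is a problem in $\mathcal P$ on which*
$$\|\hat x-x^*\|\ge\frac{(1-\epsilon)\kappa}{\sqrt{N+\kappa^2}}$$
*with probability at least $1-\epsilon$. In this problem $T$ is nonexpansive, $T^2=T$, $C=H$, $A=0$, and $S$ is the projection onto a half-space. Consequently, for every $\omega$, $\delta$ and $\{\theta_n\}$,*
$$\mathcal E_N^{\rm ran}=\frac{\kappa}{\sqrt{N+\kappa^2}}.$$

**Proof.** *Step 1: the problems.* Put $R=\|u-z^*\|=(k^{-2}+d^{-1})^{1/2}$. Take $\lambda=0$ if $\kappa=1$, and $\lambda$ slightly below $\sqrt{\kappa^2-1}$ otherwise. Then choose $a$ near $1$, $d$ large and $\eta$ small, so that Lemma 4(iii) applies and
$$\frac ka\Big(1+\frac\lambda{\sqrt d}\Big)\le\kappa,\qquad\sqrt{1-\eta^2}\Big(\frac1{\sqrt{N+k^2}}-\frac1{\sqrt d}\Big)\ge\frac{(1-\epsilon)\kappa R}{\sqrt{N+\kappa^2}}.\tag{6}$$

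Choose orthonormal $e_0,\dots,e_N\in W$ with $e_0=(-\lambda,a,0)/k$ and $X_j=u+\mathrm{span}\{e_0,\dots,e_j\}$. Let $E\subset e_0^\perp$ be a subspace of large finite dimension $n$ that contains $W\cap e_0^\perp$. Let $O$ be a Haar-distributed orthogonal map of $E$, extended by the identity on $E^\perp$. The isometry $\Phi x=u+O(x-u)$ fixes $u$ and preserves $K_0=\{x:\langle x,e_0\rangle\le0\}$. Take
$$T=\Phi T_0\Phi^{-1},\quad C=H,\quad A=0,\quad S=P_{K_0},\quad f(x)=\delta x+(1-\delta)u.$$
Only $T$ depends on $O$, and $T^m=T$ for all $m\ge1$.

By Lemma 4, $x^*=\Phi z^*$, condition (H2) holds, and $\mathrm{dist}(x,F)\le\|x-Tx\|$. Also $\|f(x^*)-x^*\|=(1-\delta)R$. The dilation by $1/R$ therefore puts these problems in $\mathcal P$. It suffices to show that, before dilation, the error is at least the last expression in (6).

*Step 2: a modified run.* Run the method, but answer each query $x$ of round $j$ by $\Phi P_{X_j}T_0\Phi^{-1}x$. Treat the output as a single query in round $N+1$.

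We expose $O$ gradually. For each query in turn, expose $O^{-1}P_E(x-u)$, which determines $\Phi^{-1}x$. After the queries of round $j\le N$, expose $Oe_j$. Then $\Phi$ is known on $X_j$. So the modified answers, and hence the next queries, are functions of the seed and the exposed vectors.

At any stage let $Y$ be the span of the exposed preimages and of those $e_i$, $i\ge1$, whose images have been exposed. Then $\dim Y\le N(B+1)$ before each query. Conditionally on the past, $O$ is known on $Y$ and is a uniformly distributed isometry of $E\ominus Y$ onto $E\ominus OY$. This follows by induction from the invariance of Haar measure: the image or preimage of a fixed unit vector is uniform on the sphere, and given it, the isometry between the orthogonal complements is again uniform.

Each new preimage therefore enlarges $Y$ to $Y+\mathbb Rv$, where $v$ is either zero or conditionally uniform on the unit sphere of $E\ominus Y$. The nonzero vectors among the resulting $v_1,\dots,v_{NB+1}$ are orthonormal, and
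$$\mathbb E\sum_i\|P_Wv_i\|^2\le\frac{(NB+1)(d+2)}{n-N(B+1)}.$$
By Markov's inequality, for large $n$ the event $\sum_i\|P_Wv_i\|^2\le\eta^2$ has probability at least $1-\epsilon$.

*Step 3: the error on this event.* For a query $x$ of round $j$ we can write $\Phi^{-1}x=y+w$ with $y\in X_{j-1}$ and $w=w'+w''$, where $w'\in\mathrm{span}\{v_i\}$ and $w''\perp E+\mathbb Re_0$. Since $W\subset E+\mathbb Re_0$, the Cauchy–Schwarz inequality gives
$$\|P_Ww\|=\|P_Ww'\|\le\eta\|w'\|\le\eta\|w\|.$$
By Lemma 4(iii), every modified answer is the true answer. Thus the modified run and the true run coincide.

For the output we have $y\in X_N$, so $\|y\|\ge(N+k^2)^{-1/2}$ by Cauchy–Schwarz. Moreover,
$$\|\hat x-x^*\|^2=\|y-z^*+w\|^2\ge\|y-z^*\|^2-2\eta\|w\|\|y-z^*\|+\|w\|^2\ge(1-\eta^2)\|y-z^*\|^2.$$
Since $\|z^*\|=d^{-1/2}$, (6) gives the required error. By Fubini's theorem, for some fixed $O$ this error occurs with probability at least $1-\epsilon$ over the seed. The formula for $\mathcal E_N^{\rm ran}$ follows from Theorem 1 on letting $\epsilon\to0$. □

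We next show that randomization is essential in Theorem 1. The hard mapping permutes the vertices of a simplex cyclically. The vertices seen by the method form a regular face, far from the barycenter.

**Lemma 5.** *Let $N,r\ge1$ be integers, $J=13N2^Nr^2$ and $q=J^N+1$. Let $D\subset\mathbb Z_q$ be the set of subset sums of given integers $m_1,\dots,m_N$. There are vectors $v_k$, $k\in\mathbb Z_q$, in a Euclidean space, with barycenter $\bar v$, such that:*

(i) *$v_k\mapsto v_{k+1}$ extends to an orthogonal map $U$;*

(ii) *$\|v_k-v_{k'}\|=\sqrt2$ for distinct $k,k'\in D$;*

(iii) *for nonempty $D'\subset D$, the projection onto $\mathrm{aff}\{v_k:k\in D'\}$ maps every $v_j$ into $\mathrm{conv}\{v_k:k\in D'\}$;*

(iv) *$\|v_k-\bar v\|^2\le r^2+1$ for all $k$, and $\mathrm{dist}(\bar v,\mathrm{aff}\{v_k:k\in D\})\ge r$.*

**Proof.** We use Dirichlet's box argument. Divide $[0,1)^N$ into $J^N$ equal cubes. Two of the $q$ points $(jm_1/q,\dots,jm_N/q)\bmod1$, $j\in\mathbb Z_q$, lie in the same cube. The difference $j_0$ of their indices defines a nontrivial character $\chi(k)=\exp(2\pi\mathrm ij_0k/q)$ with
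$$|\chi(k)-1|\le\eta:=2\pi N/J\le2^{-N-1}r^{-2},\quad\forall k\in D-D.$$

Put $h(k)=r^2(1-\mathrm{Re}\,\chi(k))$ on $D-D$, and $h(k)=0$ elsewhere. Then $h$ is even, $0\le h\le r^2\eta^2/2$, and $\sum_kh(k)\le3^Nr^2\eta^2/2<1$. So the matrix $(1_{k=k'}+h(k-k'))$ is positive definite, and is the Gram matrix of some vectors $v'_k\in\mathbb R^q$. Set $v_k=(r\chi(k),v_k')\in\mathbb C\times\mathbb R^q$, viewed as a real space. Then
$$\langle v_k,v_{k'}\rangle=r^2\,\mathrm{Re}\,\chi(k-k')+1_{k=k'}+h(k-k').$$
This depends only on $k-k'$, and equals $r^2+1_{k=k'}$ for $k,k'\in D$. Assertions (i) and (ii) follow.

For (iii), let $j\notin D'$, and let $\sum_{k\in D'}c_kv_k$, with $\sum c_k=1$, be the projection of $v_j$. For $k,k'\in D'$, orthogonality gives
$$|c_k-c_{k'}|=|\langle v_j,v_k-v_{k'}\rangle|\le r^2\eta+r^2\eta^2/2\le2^{-N}.$$
The largest coefficient is at least $1/|D'|\ge2^{-N}$, so all coefficients are nonnegative.

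For (iv), $\sum_k\chi(k)=0$ implies
$$\langle v_k,\bar v\rangle=\|\bar v\|^2=\frac{1+\sum_jh(j)}q\le2^{-N}.$$
Hence $\|v_k-\bar v\|^2=r^2+1-\|\bar v\|^2$. If $\sum_{k\in D}c_k=1$, then $\sum c_k^2\ge2^{-N}$, and
$$\Big\|\sum_{k\in D}c_kv_k-\bar v\Big\|^2=r^2+\sum c_k^2-\|\bar v\|^2\ge r^2.\qquad\square$$

**Theorem 3.** *Let $H$ be infinite-dimensional.*

(a) *Take $C=H$, $A=0$, $S=I$ and $f=\delta I$. Let $N,r\ge1$ be integers, $R\in(0,1]$ and $\Lambda=(13N2^Nr^2)^N$. For every deterministic method with $N$ calls, there is a nonexpansive $T$ with a unique fixed point $x^*$ such that $\|x^*\|\le R$,*
$$\|x-x^*\|\le\min\{\Lambda\|x-Tx\|,\ \|x-Tx\|+R\},\quad\forall x\in H,\tag{7}$$
*and $\|\hat x-x^*\|\ge Rr/\sqrt{r^2+1}$.*

(b) *For every sequence $\{\epsilon_N\}\subset(0,1)$ tending to zero, there is a modulus $\omega$ such that $\mathcal E_N^{\rm det}\ge\epsilon_N$ for all $N\ge1$, whatever $\kappa$, $\delta$ and $\{\theta_n\}$ are.*

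**Proof.** *Step 1: the answers.* Put $\rho=R/\sqrt{r^2+1}$ and $q=\Lambda+1$. We build sets $D_j\subset\mathbb Z_q$ and regular simplices $\Sigma_j=\mathrm{conv}\{o_k:k\in D_j\}\subset H$ of edge length $\sqrt2\rho$. Start with $D_0=\{0\}$ and $o_0=0$.

Let the $j$th call be $(x,m_j)$. Decompose $x=y_j+w_j$, where $y_j$ lies in $\mathrm{span}\,\Sigma_{j-1}=\mathrm{aff}\,\Sigma_{j-1}$ and $w_j$ is orthogonal to this subspace. Put $D_j=D_{j-1}\cup(D_{j-1}+m_j)$. Inductively, $\Sigma_{j-1}$ lies in the infinite-dimensional space $\{w_1,\dots,w_j\}^\perp$, and we choose the new vertices of $\Sigma_j$ in that space. If $P_{\Sigma_{j-1}}y_j=\sum c_ko_k$ in barycentric coordinates, answer $\sum c_ko_{k+m_j}$.

Decompose the output as $\hat x=y_{N+1}+w_{N+1}$ in the same way, with respect to $\Sigma_N$.

*Step 2: a mapping that gives these answers.* Apply Lemma 5 to $m_1,\dots,m_N$, so that $D=D_N$. By (ii), there is an affine embedding $\iota$ of its Euclidean space into $\{w_1,\dots,w_{N+1}\}^\perp$ that multiplies distances by $\rho$ and sends $v_k$ to $o_k$ for $k\in D$. Define
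$$\Sigma=\mathrm{conv}\{\iota v_k:k\in\mathbb Z_q\},\qquad T=\iota U\iota^{-1}P_\Sigma.$$
Then $T$ is nonexpansive and $T^m=\iota U^m\iota^{-1}P_\Sigma$ for $m\ge1$.

By (iii), the projection onto $\mathrm{aff}\,\Sigma_{j-1}$ maps $\Sigma$ into $\Sigma_{j-1}$, and it does not increase distances to $y_j$. Therefore
$$P_\Sigma(y_j+w_j)=P_\Sigma y_j=P_{\Sigma_{j-1}}y_j.$$
So $T$ produces exactly the answers of Step 1.

*Step 3: the estimates.* The point $x^*=\iota\bar v$ is fixed by $T$, and $x^*=\frac1q\sum_{m=1}^qT^mx$ for every $x\in H$. Hence
$$\|x-x^*\|\le\tfrac{q+1}2\|x-Tx\|\le\Lambda\|x-Tx\|,$$
which also gives uniqueness. By (iv), $\Sigma$ lies within distance $R$ of $x^*$. Since $\Sigma$ contains $0$ and $Tx$, we obtain $\|x^*\|\le R$ and (7). Finally, (iv) gives $\|\hat x-x^*\|\ge\|y_{N+1}-x^*\|\ge\rho r$. This proves (a).

*Step 4: the modulus.* Put $R_N=\sqrt{\epsilon_N}$. Choose $r_N$ with $r_N/\sqrt{r_N^2+1}\ge R_N$, and let $\Lambda_N$ be the corresponding constant in (a). Define
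$$\omega(t)=t+\sup_N\min\{\Lambda_Nt,R_N\}.$$
Since $R_N\to0$, this is a modulus. The problems from (a) satisfy (H1) by (7), (H2) because $K=H$, and (H3) because $\|x^*\|\le1$. This proves (b). □

For example, take $\kappa=1$ and $\omega(t)=\Lambda t$ with $\Lambda$ large. By (a) with $r=1$, a deterministic method needs at least a constant times $\sqrt{\log\Lambda}$ calls to guarantee an error below $1/\sqrt2$. Two random calls achieve this in root mean square, for every $\Lambda$. We have not determined the exact deterministic dependence on $\Lambda$. Also, our bounds count calls: the exponents may be very large, and we do not bound the work of computing a power by repeated composition.

Algorithm 2 uses $P_K$. The following variant of Algorithm 1 avoids it.

**Algorithm 3** (inertial-like subgradient extragradient method with random powers). Run Algorithm 1 with $\tilde x_n=T^{m_n}x_n$, where $m_n$ is drawn as in Algorithm 2. Choose the parameters so that
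$$\alpha_n=\frac\alpha{n+\alpha},\quad\alpha b_3(1-\delta)>1,\quad0\le\sigma_n\le\alpha_n^2,\quad\sup_{m>M_n}\theta_m\le\frac1{n^2},\quad\omega(n\varepsilon_{M_n})\le\frac1n.$$

**Theorem 4.** *Assume (H2), and assume that the inequality in (H1) holds on all of $H$. Suppose that on each bounded set, $\mathrm{dist}(x,K)$ is at most a constant times $\|x-Sx\|+\|x-P_C(x-Ax)\|$. Then Algorithm 3 satisfies $\mathbb E\|x_n-x^*\|^2=O(1/n)$.*

**Proof.** All constants below, including implied ones, are nonrandom and independent of $n$. Put $d_n=\|x_n-x^*\|$, $\tilde d_n=\|\tilde x_n-x^*\|$ and $t_n=(1+d_n+d_{n-1})/n$. Note that $\tilde d_n\le(1+n^{-2})d_n$. With $G$ from Lemma 3, put
$$\Delta_n^2=\|w_n-y_n\|^2+\|u_n-y_n\|^2+\|\tilde x_n-Gz_n\|^2.$$

*Step 1: a recursion.* Let $h_n=f(x_n)-u_n$ and $v_n=b_1\tilde x_n+(1-b_1)Gz_n$. Then $z_n=u_n+\alpha_nh_n$ and $x_{n+1}=v_n-b_2\alpha_nh_n$. We have $\|w_n-\tilde x_n\|=O(t_n/n)$, so $\|w_n-x^*\|^2\le\tilde d_n^2+O(t_n^2)$. By Lemma 3(ii), $\alpha_n\|h_n\|=O(t_n)$. Since $G$ is nonexpansive and fixes $x^*$,
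$$\|v_n-x^*\|^2\le b_1\tilde d_n^2+(1-b_1)\|z_n-x^*\|^2-b_1(1-b_1)\|\tilde x_n-Gz_n\|^2.$$
Expand $\|z_n-x^*\|^2$ and $d_{n+1}^2$, and apply Lemma 3(ii). For some $c_0>0$,
$$d_{n+1}^2\le\tilde d_n^2-2c_0\Delta_n^2+2\alpha_n\langle h_n,(1-b_1)(u_n-x^*)-b_2(v_n-x^*)\rangle+O(t_n^2).$$

The points $w_n,u_n,z_n,v_n$ are within $O(\Delta_n+t_n)$ of $\tilde x_n$. So the inner-product term equals
$$2b_3\alpha_n\langle f(x_n)-\tilde x_n,\tilde x_n-x^*\rangle+O(t_n\Delta_n+t_n^2).$$
The last inner product is at most $\delta d_n\tilde d_n-\tilde d_n^2+\langle g,\tilde x_n-x^*\rangle$. For large $n$ we have $2b_3\alpha_n\le1$ and $2b_3(1-\delta)\alpha_n\ge2/n$. Young's inequality then yields
$$d_{n+1}^2\le\Big(1-\frac2n\Big)d_n^2+2b_3\alpha_n\langle g,\tilde x_n-x^*\rangle-c_0\Delta_n^2+O(t_n^2).\tag{8}$$

*Step 2: boundedness.* The second term on the right of (8) is at most $(d_n^2+c_1)/n$ for a constant $c_1\ge1$. Hence $Z_n=\max\{c_1,d_0^2,\dots,d_n^2\}$ satisfies $Z_{n+1}\le(1+O(n^{-2}))Z_n$ for large $n$. For the finitely many earlier indices, use $d_{n+1}=O(1+d_n+d_{n-1})$. Thus $d_n$ has a nonrandom bound, and $t_n=O(1/n)$.

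*Step 3: the rate.* We have $\|z_n-Sz_n\|=\frac{1-b_1}{b_3}\|z_n-Gz_n\|=O(\Delta_n+1/n)$. Lemma 3 gives $\|w_n-P_C(w_n-Aw_n)\|=O(\Delta_n)$. Both residuals are Lipschitzian functions of the point, so the error bound for $K$ implies
$$\langle g_K,\tilde x_n-x^*\rangle\le\|g_K\|\,\mathrm{dist}(\tilde x_n,K)=O(\Delta_n+1/n).$$
By (4) and the choice of $M_n$, $\mathbb E\langle g_F,\tilde x_n-x^*\rangle\le\|g_F\|/n$ for large $n$. Insert $g=g_F+g_K$ in (8) and apply Young's inequality again. For some constant $c_2$ and all large $n$,
$$\mathbb Ed_{n+1}^2\le(1-2/n)\,\mathbb Ed_n^2+c_2/n^2.$$
If $\mathbb Ed_n^2\le c_3/n$ with $c_3\ge c_2$, then $\mathbb Ed_{n+1}^2\le c_3(n-1)/n^2\le c_3/(n+1)$. Induction completes the proof. □

We close with a single problem on which the order $n^{-1/2}$ is attained at every step.

Let $H=\ell^2$ with canonical basis $e_0,e_1,\dots$, and let $\Sigma=\{\xi\ge0:\sum_i\xi_i\le1\}$. Define $T\xi$ by placing the positive entries of $P_\Sigma\xi$ in decreasing order in positions $1,2,\dots$, with zeros elsewhere. Then $T$ is a nonexpansive retraction onto $\{\xi\in\Sigma:\xi_0=0,\ \xi_1\ge\xi_2\ge\cdots\}$. Take $C=H$, $A=0$, $S=I$ and $f\equiv e_0$. Then $x^*=0$, and the hypotheses of Theorems 1 and 4 hold with $\kappa=1$, $\delta=0$ and $\omega(t)=t$.

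Suppose $\xi$ has coordinate sum $1$ and support in $\{0,\dots,j\}$. Then $P_\Sigma\xi=((\xi_i-h)_+)_i$ for some $h\ge0$, and this vector again has sum $1$. So $T\xi$ has sum $1$ and support in $\{1,\dots,j+1\}$.

Start Algorithm 1 or Algorithm 3 at $x_0=x_1=e_0$. All their other operations are affine combinations, so $x_n$ has sum $1$ and at most $n$ nonzero entries. For every choice of parameters and exponents,
$$\|x_n-x^*\|\ge n^{-1/2},\quad\forall n\ge1.$$
In particular, $O(1/n)$ cannot be replaced by $o(1/n)$ in Theorem 4. Algorithm 2 produces $x_n=(e_0+\dots+e_n)/(n+1)$, whose error is exactly the minimax value $1/\sqrt{n+1}$.
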